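# A Short Proof of the Scatter Matrix Bound under Kolmogorov Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu, Han, Liu and Caffo (2021) showed that the median absolute deviation scatter matrix of a $d$-dimensional Kolmogorov dependent time series can be estimated from $T$ observations at the rate $\sqrt{\log d/T}$. Their proof modifies a Bernstein inequality obtained by the method of cumulants. We give a short proof that uses no external concentration result. One even moment of the empirical distribution function is bounded by direct counting, and Markov's inequality is applied at six points of each projection. The argument also gives smaller constants and lowers the required power of $\log d$ from $2a+3$ to $2a+1$, where $a$ describes the decay of dependence.

**Keywords:** Kolmogorov dependence; median absolute deviation; moment method

## 1 INTRODUCTION

Quantile-based estimators suit heavy-tailed time series, but they are built from indicators, to which covariance bounds for smooth functions do not directly apply. Qiu et al. (2021) therefore introduced the Kolmogorov dependence condition, which bounds covariances between products of indicators, and verified it for several standard classes of processes. Their main result, Theorem 3.3, bounds the entrywise error of the median absolute deviation (MAD) scatter matrix under this condition.

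The difficulty in that theorem is to obtain deviations of Gaussian size for a sum of dependent indicators, at probability levels of order $d^{-2}$. Two lines of earlier work address such sums.

- **Cumulant methods**: Kallabis and Neumann (2006) and Doukhan and Neumann (2007) derived Bernstein inequalities from covariance bounds on products. The latter proof passes from covariances to iterated centered moments, then to cumulants, and finally to tails through a lemma of Bentkus and Rudzkis (1980). Qiu et al. (2021) list modifications to this proof (see also Han and Wu, 2019), and carry the resulting inequality through sample quantiles, MADs and squared MADs. We know of no other proof of their theorem.

- **Moment methods**: Doukhan and Louhichi (1999), following Doukhan and Portal (1983), split a mixed moment at the largest gap between its time indices. This is elementary, but their bound on the $L^k$ norm of the sum is of order $k\sqrt T$, which yields only the rate $\log d/\sqrt T$. Doukhan and Neumann (2007) obtained sharper moment bounds by returning to cumulants. For Markov chains, Rao and Regev (2017) and Rao (2019) used the transition operator to expand mixed moments over consecutive blocks, and the latter paper reaches the order $\sqrt{kT}$.

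We show that the elementary method suffices. Repeating the largest-gap split gives an expansion over consecutive blocks, like Rao's but without a Markov structure. The key observation is that the blocks occur in time order, so $r$ of them can be placed in about $T^r/r!$ ways. The recursion of Doukhan and Louhichi sums over the two sides of a split separately and loses the factor $1/r!$. Keeping it turns $k\sqrt T$ into $\sqrt{kT}$.

The new proof has three advantages. First, it needs only induction, counting and Markov's inequality. Second, the passage from indicators to the MAD is deterministic. Reducing the sample MAD to counts of observations in fixed intervals is a known idea for independent data (Serfling and Mazumder, 2009). Third, the result is non-asymptotic and holds under a weaker growth condition on $d$.

### 1.1 Organization

Section 2 recalls the dependence condition and states the moment bound. Section 3 states the scatter matrix bound and recovers the theorem of Qiu et al. (2021). Section 4 compares the two proofs. Appendix A contains the whole argument, and Appendix B explains three conventions in the statement.

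### 1.2 Notation

We write $I(\cdot)$ for an indicator, $|\mathcal S|$ for the size of a set, and $\|\mathbf M\|_{\max}:=\max_{jk}|M_{jk}|$. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis of $\mathbb R^d$, let $\mathbb S_e:=\{\mathbf e_j,\ \mathbf e_j+\mathbf e_k,\ \mathbf e_j-\mathbf e_k: j\ne k\}$, so that $|\mathbb S_e|\le 3d^2/2$. For a stationary real series $\{Y_t\}$, put
$$F(y):=\mathbb P(Y_1\le y),\qquad F_T(y):=\frac1T\sum_{t=1}^T I(Y_t\le y).$$

## 2 KOLMOGOROV DEPENDENCE

**Definition 2.1** (Qiu et al., 2021)**.** Let $\{\rho(n)\}_{n\ge0}$ be non-increasing with limit $0$. A stationary real series $\{Y_t\}_{t\in\mathbb Z}$ is $(\Psi,\rho)$-Kolmogorov dependent if
$$\Big|\mathrm{Cov}\Big\{\prod_{s\in\mathcal S}I(Y_s\le y),\prod_{t\in\mathcal T}I(Y_t\le y)\Big\}\Big|\le\Psi(|\mathcal S|,|\mathcal T|)\,\rho(\min\mathcal T-\max\mathcal S)\tag{2.1}$$
for all $y\in\mathbb R$ and all finite non-empty $\mathcal S,\mathcal T\subseteq\mathbb Z$ with $\max\mathcal S\le\min\mathcal T$.

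We consider pairs $(\Psi,\rho)$ for which there are $L_1,L>0$ and $a\ge0$ with
$$\Psi(u,v)\le2uv,\qquad \sum_{n=0}^\infty(n+1)^k\rho(n)\le L_1L^k(k!)^a\quad(k=0,1,2,\dots).\tag{2.2}$$
The functions allowed by Qiu et al. (2021) are $\Psi(u,v)=2v$ and $\Psi(u,v)=\beta(u+v)+(1-\beta)uv$ with $\beta\in[0,1]$. All are at most $2uv$ on positive integers.

**Theorem 2.2** (Moment bound)**.** Let $\{Y_t\}$ be $(\Psi,\rho)$-Kolmogorov dependent and assume (2.2). If $p$ is a positive integer with $16L^2(2p)^{2a+1}\le L_1T$, then for every $y\in\mathbb R$,
$$\mathbb E\big[\{F_T(y)-F(y)\}^{2p}\big]\le\frac12\Big\{\frac{16\,pL_1(T+p)}{T^2}\Big\}^p.$$

## 3 QUANTILE-BASED SCATTER MATRICES

Let $Q(Y;q):=\inf\{y:\mathbb P(Y\le y)\ge q\}$, and let $\widehat Q(\,\cdot\,;q)$ be the same quantile of the empirical distribution of a sample. Fix a centering level $q_0\in(0,1)$ and a scale level $q\in(0,1)$. The usual MAD has $q_0=q=1/2$.

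Let $\{\boldsymbol X_t\}_{t\in\mathbb Z}$ be a stationary series in $\mathbb R^d$. For $\mathbf b\in\mathbb S_e$ and $Y_t=\mathbf b^\top\boldsymbol X_t$, define
$$\begin{aligned}
m_{\mathbf b}&:=Q(Y_1;q_0), & \sigma_{\mathbf b}&:=Q(|Y_1-m_{\mathbf b}|;q),\\
\widehat m_{\mathbf b}&:=\widehat Q(\{Y_t\}_{t=1}^T;q_0),\quad & \widehat\sigma_{\mathbf b}&:=\widehat Q(\{|Y_t-\widehat m_{\mathbf b}|\}_{t=1}^T;q).
\end{aligned}$$
The scatter matrix $\mathbf R$ has entries
$$\mathbf R_{jj}=\sigma_{\mathbf e_j}^2,\qquad \mathbf R_{jk}=\tfrac14\big(\sigma^2_{\mathbf e_j+\mathbf e_k}-\sigma^2_{\mathbf e_j-\mathbf e_k}\big)\quad(j\ne k).$$
Its estimator $\widehat{\mathbf R}$ is obtained by replacing $\sigma$ with $\widehat\sigma$. Put $\sigma_{\max}:=\max_{\mathbf b\in\mathbb S_e}\sigma_{\mathbf b}$.

**Condition 3.1.** There is a pair $(\Psi,\rho)$ satisfying (2.2) such that $\{\mathbf b^\top\boldsymbol X_t\}$ is $(\Psi,\rho)$-Kolmogorov dependent for every $\mathbf b\in\mathbb S_e$.

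**Condition 3.2.** The law of $\boldsymbol X_1$ is absolutely continuous. There are $\kappa,\eta>0$ such that, for every $\mathbf b\in\mathbb S_e$, the distribution functions $F_{\mathbf b}$ of $\mathbf b^\top\boldsymbol X_1$ and $\bar F_{\mathbf b}$ of $|\mathbf b^\top\boldsymbol X_1-m_{\mathbf b}|$ satisfy
$$F_{\mathbf b}'(x)\ge\eta\ \text{ for }|x-m_{\mathbf b}|<\kappa,\qquad \bar F_{\mathbf b}'(x)\ge\eta\ \text{ for }|x-\sigma_{\mathbf b}|<\kappa.$$

**Theorem 3.3.** Assume Conditions 3.1 and 3.2. Let $\alpha\in(0,1)$, put $\ell:=\log(d/\alpha)$, and suppose that
$$T\ge\max\Big\{\frac{16L^2(4\ell)^{2a+1}}{L_1},\ \ 20\,\ell,\ \ \frac{900L_1\ell}{\eta^2\kappa^2}\Big\}.\tag{3.1}$$
Then, with probability at least $1-13\alpha^2$,
$$\|\widehat{\mathbf R}-\mathbf R\|_{\max}\le\frac{90\,\sigma_{\max}}{\eta}\sqrt{\frac{L_1\ell}{T}}.\tag{3.2}$$

The original theorem follows with its stated constants.

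**Corollary 1** (Theorem 3.3 of Qiu et al., 2021)**.** Assume Conditions 3.1 and 3.2 with $a,L_1,\kappa,\eta$ fixed. Let $T,d\to\infty$ with $(\log d)^{2a+3}/T\to0$, and let $L$ vary subject to
$$L\le\sqrt{\frac{L_1T}{2^{7a+11}(\log d)^{2a+3}}}.\tag{3.3}$$
For any $\alpha\in(0,1)$ and all sufficiently large $(T,d)$, with probability at least $1-24\alpha^2$,
$$\|\widehat{\mathbf R}-\mathbf R\|_{\max}\le\max\Big\{\frac{8\Delta^2}{\eta^2},\frac{8\sigma_{\max}\Delta}{\eta}\Big\},\qquad \Delta:=16\sqrt{\frac{2^aL_1\log(d/\alpha)}{T}}+\frac1T.\tag{3.4}$$
A single threshold on $(T,d)$ serves for all $\alpha\in[1/d,1)$.

**Remark 3.4.** On three points we read the original statement as its own proof does. Appendix B shows that it would otherwise be false.

1. The threshold on $(T,d)$ may depend on $\alpha$. The original proof assumes $d>1/\alpha$.
2. The bound (2.2) includes $k=0$, as in Lemma C.1 of Qiu et al. (2021).
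3. The estimator and the density condition use the same center. Qiu et al. (2021) center at the median when defining the MAD, and at the $q$-quantile in their Condition 3.2 and Lemma C.2. The choices $q_0=1/2$ and $q_0=q$ cover both versions.

## 4 DISCUSSION

The union bound over $\mathbb S_e$ calls for just one moment, of order about $4\log(d/\alpha)$. The count in Section A.1 supplies it, and replaces both the cumulant estimates and the lemma that converts them into tail bounds.

Lemma A.1 replaces the successive tail bounds for quantiles, MADs and squared MADs. It also avoids a step left unjustified in the original proof. Lemma C.2 of Qiu et al. (2021) treats $\{|Y_t-m|\}$ as Kolmogorov dependent, although the event $|Y_t-m|\le y$ involves two thresholds and (2.1) concerns only one. We apply (2.1) only to $\{Y_t\}$ itself.

Finally, for fixed $\alpha$ and bounded $L$, condition (3.1) permits $\log d=o(T^{1/(2a+1)})$. For geometrically decaying $\rho$, where one can take $a=1$, this widens the range from $\log d=o(T^{1/5})$ to $\log d=o(T^{1/3})$. We do not claim that the new exponent is optimal.

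## A PROOF OF MAIN RESULTS

We begin with the deterministic step. Fix $\mathbf b\in\mathbb S_e$, put $Y_t=\mathbf b^\top\boldsymbol X_t$, and omit the subscript $\mathbf b$.

**Lemma A.1.** Assume Condition 3.2 and let $0<\delta\le\kappa/3$. If $|F_T-F|<\eta\delta$ at the six points
$$m\pm\delta,\qquad m\pm(\sigma+2\delta),\qquad m\pm(\sigma-2\delta),$$
then $|\widehat\sigma^2-\sigma^2|\le9\sigma\delta$.

*Proof.* Since $\bar F$ vanishes on the negative half-line, Condition 3.2 forces $\sigma\ge\kappa\ge3\delta$. By continuity, $F(m)=q_0$ and $\bar F(\sigma)=q$.

The density bound gives $F(m-\delta)\le q_0-\eta\delta$ and $F(m+\delta)\ge q_0+\eta\delta$. Hence $F_T(m-\delta)<q_0<F_T(m+\delta)$, and so $|\widehat m-m|\le\delta$.

The interval $(m-\sigma-2\delta,\,m+\sigma+2\delta]$ has probability $\bar F(\sigma+2\delta)\ge q+2\eta\delta$, so it contains more than $qT$ observations. All its points lie within $\sigma+3\delta$ of $\widehat m$. Thus $\widehat\sigma\le\sigma+3\delta$.

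The interval $(m-\sigma+2\delta,\,m+\sigma-2\delta]$ has probability $\bar F(\sigma-2\delta)\le q-2\eta\delta$, so it contains fewer than $qT$ observations. It includes every point at distance less than $\sigma-3\delta$ from $\widehat m$. Thus $\widehat\sigma\ge\sigma-3\delta$.

Therefore $|\widehat\sigma^2-\sigma^2|\le3\delta(2\sigma+3\delta)\le9\sigma\delta$. $\square$

### A.1 Proof of Theorem 2.2

*Proof.* Write $I_t:=I(Y_t\le y)$ and $\xi_t:=I_t-F(y)$. A *block* is a non-decreasing tuple of integers $(t_1,\dots,t_k)$ of length $k\ge2$. Give it the weight
$$w(t_1,\dots,t_k):=2\cdot4^{k-2}\,\rho\Big(\max_{j<k}(t_{j+1}-t_j)\Big).$$

**Step 1: one split.** Take a block whose largest gap is $t_{j+1}-t_j$. Expanding the products and using $0\le F(y)\le1$, we get
$$\big|\mathrm{Cov}(\xi_{t_1}\cdots\xi_{t_j},\ \xi_{t_{j+1}}\cdots\xi_{t_k})\big|\le\sum_{U,V}\Big|\mathrm{Cov}\Big(\prod_{i\in U}I_{t_i},\prod_{i\in V}I_{t_i}\Big)\Big|,$$
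where $U\subseteq\{1,\dots,j\}$ and $V\subseteq\{j+1,\dots,k\}$ are non-empty. Repeated times within a product can be deleted because $I_t^2=I_t$. By (2.1), (2.2) and the monotonicity of $\rho$, each term is then at most $2|U||V|\rho(t_{j+1}-t_j)$. Now $\sum_U|U|=j2^{j-1}\le4^{j-1}$, and likewise $\sum_V|V|\le4^{k-j-1}$. Hence
$$|\mathbb E(\xi_{t_1}\cdots\xi_{t_k})|\le w(t_1,\dots,t_k)+|\mathbb E(\xi_{t_1}\cdots\xi_{t_j})|\,|\mathbb E(\xi_{t_{j+1}}\cdots\xi_{t_k})|.\tag{A.1}$$

**Step 2: repeated splits.** For all $k\ge1$ and $t_1\le\dots\le t_k$, we claim that
$$|\mathbb E(\xi_{t_1}\cdots\xi_{t_k})|\le\sum w(B_1)\cdots w(B_r),\tag{A.2}$$
where the sum runs over all ways of cutting $(t_1,\dots,t_k)$ into consecutive blocks $B_1,\dots,B_r$, with $r\ge1$. For $k=1$ both sides vanish. For $k\ge2$, apply the induction hypothesis to the two expectations on the right of (A.1). The product of the two sums lists, once each, the cuttings that have a cut after position $j$. The first term of (A.1) accounts for the cutting with $r=1$. All other terms of (A.2) are non-negative, so the claim follows.

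**Step 3: counting.** Consider the blocks of length $k\le2p$ with a prescribed first entry. At most $(k-1)(n+1)^{k-2}$ of them have largest gap $n$: choose the position of that gap, and then the other gaps. By (2.2), their total weight is at most
$$2\cdot4^{k-2}(k-1)L_1L^{k-2}\{(k-2)!\}^a\le2L_1M^{k-2},\qquad M:=8L(2p)^a,\tag{A.3}$$
where we used $k-1\le2^{k-2}$ and $(k-2)!\le(2p)^{k-2}$.

Now insert (A.2) into
$$\mathbb E\Big[\Big(\sum_{t=1}^T\xi_t\Big)^{2p}\Big]\le(2p)!\sum_{1\le t_1\le\dots\le t_{2p}\le T}|\mathbb E(\xi_{t_1}\cdots\xi_{t_{2p}})|,$$
and fix the list of block lengths $k_1,\dots,k_r$. These are at least $2$ and sum to $2p$, so $r\le p$. The first entries of the blocks form a non-decreasing sequence in $\{1,\dots,T\}$. They can therefore be chosen in $\binom{T+r-1}{r}\le(T+p)^r/r!$ ways. Given the first entries, we drop all remaining constraints between different blocks and apply (A.3) to each block. This list of lengths thus contributes to the sum at most
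$$c_r:=\frac{\{2L_1(T+p)\}^r}{r!}\,M^{2p-2r}.$$
The hypothesis on $p$ says that $pM^2\le2L_1T$. So $c_{r+1}/c_r=2L_1(T+p)/\{(r+1)M^2\}\ge1$ for $r<p$, and every $c_r$ is at most $c_p$. There are at most $2^{2p-1}$ lists of lengths, and $(2p)!/p!\le(2p)^p$. Consequently
$$\mathbb E\Big[\Big(\sum_{t=1}^T\xi_t\Big)^{2p}\Big]\le2^{2p-1}(2p)!\,c_p\le\frac12\{16\,pL_1(T+p)\}^p.$$
Dividing by $T^{2p}$ gives the theorem. $\square$

### A.2 Proof of Theorem 3.3

*Proof.* We may assume $13\alpha^2<1$, so that $\ell>1$. Set
$$p:=\lfloor2\ell\rfloor,\qquad \delta:=\frac{10}{\eta}\sqrt{\frac{L_1\ell}{T}}.$$
The three bounds in (3.1) give, respectively, the hypothesis of Theorem 2.2, $p\le T/10$, and $\delta\le\kappa/3$. For each $\mathbf b\in\mathbb S_e$ and each $y$, Markov's inequality yields
$$\mathbb P\{|F_T(y)-F(y)|\ge\eta\delta\}\le\frac12\Big\{\frac{16\,p(T+p)}{100\,\ell T}\Big\}^p\le\frac12(0.352)^p\le\frac12e^{-p}\le\frac e2\cdot\frac{\alpha^2}{d^2}.$$
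Apply this at the six points of Lemma A.1 for every $\mathbf b\in\mathbb S_e$, which makes at most $9d^2$ events. Their union has probability at most $9e\alpha^2/2<13\alpha^2$. Outside it, $|\widehat\sigma_{\mathbf b}^2-\sigma_{\mathbf b}^2|\le9\sigma_{\max}\delta$ for all $\mathbf b\in\mathbb S_e$. The same bound then holds for every entry of $\widehat{\mathbf R}-\mathbf R$, which is (3.2). $\square$

### A.3 Proof of Corollary 1

*Proof.* Let $d\ge\max(3,1/\alpha)$, so that $\log d\ge1$ and $\ell\le2\log d$. By (3.3),
$$16L^2(4\ell)^{2a+1}\le2^{6a+7}L^2(\log d)^{2a+1}\le L_1T.$$
Since $\log d/T\to0$, the other two bounds in (3.1) hold for large $(T,d)$, uniformly in $\alpha\ge1/d$. Thus Theorem 3.3 applies. Its conclusion implies (3.4) because $90\le8\cdot16$ and $13\le24$. $\square$

## B SUPPORTING EXAMPLES

These examples justify the three items of Remark 3.4 and play no part in the proof. In each, the entries $X_{tj}$ are independent and identically distributed. We may therefore take $\Psi(u,v)=2v$, $\rho(n)=I(n=0)$, $a=0$ and, unless stated otherwise, $L_1=L=1$.

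1. **The threshold must depend on $\alpha$.** Take standard Cauchy entries and $q_0=q=1/2$, and fix $d$ and $T\ge3$. For $x\ge1$, the event that $X_{t1}\in[3tx,3tx+x]$ for all $t\le T$ has probability at least $c_Tx^{-T}$ for some $c_T>0$. It forces $\widehat{\mathbf R}_{11}\ge4x^2$. If (3.4) held for every $\alpha$ at this $(T,d)$, then $\widehat{\mathbf R}_{11}$ would have an exponential tail, a contradiction.

2. **The case $k=0$ is needed in (2.2).** Without it, standard Gaussian entries would satisfy the hypotheses with any fixed $L_1\in(0,1)$ and $L=1/L_1$. The $d$ diagonal errors are independent and asymptotically normal. When $d$ grows slowly enough, their maximum therefore exceeds a fixed positive multiple of $\sqrt{\log d/T}$ with probability tending to one. This contradicts (3.4) for small $L_1$.

3. **The centers must agree.** Let each entry have mass $1/2$ spread uniformly on each of $[0,1]$ and $[2,4]$, and take $q=1/8$. Condition 3.2 holds with $q_0=q$. The sample median, however, is near $1$ or near $2$, each with limiting probability $1/2$. The median-centered sample MAD is accordingly near $1/4$ or near $1/2$, and is not consistent.
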